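# Optimal Intervention Design for Nonlinear Causal Discovery with Latents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly which collections of interventions recover a causal graph with latents on $n$ real variables, with no restriction on the graph except acyclicity. The answer depends on the *order* $r$ of the model: the largest number of parents of one variable that are allowed to interact freely with the latents. Order $0$ contains the nonlinear additive-noise, location-scale and post-nonlinear models, with arbitrary confounding. Every regular model has some order.

At order $r$, a design recovers the observable graph if and only if it is $(2r+1)$-cover-free. At order $0$, it recovers the entire graph if and only if it is strongly separating and leaves each pair of variables free together at least once. Consequently $\log n+\frac12\log\log n+O(1)$ non-adaptive interventions determine all edges, latents, mechanisms and counterfactuals. Such a guarantee was previously known for linear and noisy-OR models. We also obtain a $2$-approximation for recovering the entire graph under linear costs. Order $0$ is the exact limit: from order $1$ onwards, the entire graph requires $\binom n2$ non-adaptive interventions in the worst case.

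## 1 Introduction

Experiments are the standard way to separate causation from confounding, and they are expensive. Causal discovery therefore asks which sets of variables should be intervened on in order to learn a causal graph. Latent variables make this question difficult. Randomizing a cause reveals its total effect, but conditioning on a confounded mediator does not isolate its direct effect.

Addanki, Kasiviswanathan, McGregor and Musco [2020] showed that the *ancestral relations* are recoverable exactly when the interventions form a strongly separating set system. Such a system needs only $O(\log n)$ sets, and they approximate the cheapest one when costs are linear. For the *entire graph*, their algorithm uses $O(n\tau\log n+n\log n)$ interventions, where $\tau$ counts certain colliders and can be $n-2$. They also prove an $\Omega(n)$ lower bound for non-adaptive algorithms based on conditional independence. They leave open a characterization of the intervention sets that recover the entire graph, and identify its absence as the obstacle to minimizing cost.

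We give such a characterization by parameterizing the mechanisms instead of the graph. Write each equation as
$$X_j=f_j\big(X_{\mathrm{Pa}(j)},\,\varepsilon_j(X_{M_j},U)\big),$$
where $U$ contains everything unobserved and $f_j$ is increasing in its last argument. Parents in $M_j$ interact with $U$ without restriction. The other parents may have any continuous nonlinear effect that preserves the ranking of units. The model has *order* $r$ if every $|M_j|\le r$.

**Results.** Theorem 3.1 proves that each condition in the following table is necessary and sufficient. A design is $t$-cover-free if, for any $t$ variables and any other variable, some experiment intervenes on the former and not on the latter.

| | Observable graph | Entire graph |
|---|---|---|
| $r=0$ | strongly separating | strongly separating, and each pair is free together in some experiment |
| $r\ge1$ | $(2r+1)$-cover-free | $(2r+1)$-cover-free, and $V\setminus\{i,j\}$ is used for every pair |

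At order $0$ the same experiments determine the functions $f_j$. Together with observational data, they determine all interventional and counterfactual distributions (Theorem 3.7). No sparsity is needed, latents may have any number of children, and we do not assume faithfulness. The sufficient conditions extend to discrete variables (Theorem 3.10). At order $0$ with bounded in-degree and quantitative regularity, $O(\log n)$ samples per experiment suffice (Theorem 3.11).

**Linear Cost Model.** At order $0$, the design that Addanki et al. construct for ancestral relations already recovers the entire graph. Its cost is within a factor $2$ of the optimum for this harder task (Theorem 4.1).

**Identity Cost Model.** At order $0$ we find the exact minimum number of interventions, which is $\log n+\frac12\log\log n+O(1)$. For recovering the mechanisms, adaptivity saves at most the lower-order terms, on any model. At order $r\ge1$, the observable graph needs only $O(r^2\log n)$ interventions, or $O(r\log n)$ random ones, while the latents need $\binom n2$ (Theorems 5.1 and 5.2).

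We avoid the $\Omega(n)$ lower bound by using more than conditional independences among the original variables. The effect of each mediator is learned in one experiment and then removed from the data of the others.

### 1.1 Other Related Work

For unrestricted mechanisms, known bounds depend on the graph. Kocaoglu et al. [2017] use $O(\min\{d\log^2n,\ell\}+d^2\log n)$ interventions for maximum degree $d$ and depth $\ell$. Addanki et al. [2021] study approximate recovery, and Xu and Zhang [2025] allow cycles. Acharya et al. [2018] use covering designs for bounded-degree models. The order $r$ is not comparable with $\tau$. In particular, a complete graph with every pair confounded can have order $0$.

The closest results are those of Hyttinen, Eberhardt and Hoyer. The two conditions in the first row of the table are their *pair condition* and *covariance condition*. They proved that these characterize identification of linear models, including cyclic ones [2012]. They proved a counterpart for noisy-OR models [2011] and connected the conditions to separating systems [2013]. For acyclic models, our first row removes the parametric form.

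Among nonlinear models, Saengkyongam and Silva [2020] identify joint effects under additive Gaussian noise, using a known graph and one experiment per treatment. Elahi et al. [2024] study confounded additive noise, with a graph-learning step that depends on the maximum degree. Kekić et al. [2025] treat outcomes that are additive over cause–confounder pairs, a class not contained in ours at small order. A recent preprint [arXiv:2612.07642] obtains a logarithmic bound in representation learning from paired measurements of the same unit. Our experiments are unpaired.

We use two classical ideas. The first is identification of a monotone function by matching quantiles [Matzkin, 2003; Nasr-Esfahany et al., 2023]. The second is removal of treatment effects from last to first, as in Robins's structural nested models [Robins, 1997; Vansteelandt and Joffe, 2014]. Those models assume a known order and sequentially unconfounded treatments. Here the order and the sets $M_j$ are unknown, and each effect may be removed using a different experiment, in which other causes remain confounded.

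## 2 Preliminaries

**Notation.** Let $V=[n]$ with $n\ge2$. Logarithms are to base $2$. A vertex does not count as its own non-descendant. A *link* is a continuous function $f(x,e)$, with $x\in\mathbb R^k$ and $e\in\mathbb R$, such that each $f(x,\cdot)$ is an increasing bijection of $\mathbb R$. Its *residual map* $g(x,\cdot)=f(x,\cdot)^{-1}$ is also a link. We write $h_*\mu$ for the image of a law $\mu$ under $h$.

**Definition 2.1 (Order).** A *model of order $r$* consists of a directed acyclic graph $G$ on $V$, an unobserved random element $U$ with arbitrary law, and equations
$$X_j=f_j\big(X_{\mathrm{Pa}(j)},\,\varepsilon_j(X_{M_j},U)\big),\qquad M_j\subseteq \mathrm{Pa}(j),\quad |M_j|\le r .$$
Here $f_j$ is a link with residual map $g_j$, and $\varepsilon_j$ is measurable and real-valued.

We abbreviate $g_j(x_{\mathrm{Pa}(j)},x_j)$ to $g_j(x)$. At order $0$, the equations are $X_j=f_j(X_{\mathrm{Pa}(j)},\varepsilon_j)$ with arbitrarily dependent noises. At the other extreme, $f_j(x,e)=e$ and $M_j=\mathrm{Pa}(j)$ give an unrestricted structural equation.

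An *intervention* on $S\subseteq V$, also called an experiment, replaces the equations of $S$ by fresh independent $N(0,1)$ draws. The other variables are *free*. Let $P_S$ be the resulting law of $X$. As in Addanki et al. [2020], an intervention is specified by its set, and ranges over all values of that set.

Let $\lambda_j(x_{M_j})$ be the law of $\varepsilon_j(x_{M_j},U)$. When all other variables are set to $x$, the variable $X_j$ has the *direct-effect law*
$$\kappa_j(x)=f_j(x_{\mathrm{Pa}(j)},\cdot)_*\lambda_j(x_{M_j}).$$
All models below satisfy the following assumption.

**Assumption 2.2 (Regularity).** (i) Every $P_S$ has full support. (ii) Every $\lambda_j$ is weakly continuous. (iii) For every $i\in\mathrm{Pa}(j)$, the law $\kappa_j(x)$ depends on $x_i$.

At order $0$, this says only that $(\varepsilon_1,\dots,\varepsilon_n)$ has full support and that $f_j$ depends on each listed parent.

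**Causal Discovery Goals.** We call $G$ the *observable graph*. There is a *latent* between $i$ and $j$ if $P_{V\setminus\{i,j\}}$ differs from the law obtained by drawing $X_i$ and $X_j$ successively, in causal order, from $\kappa_i$ and $\kappa_j$. This is the independence test for non-adjacent pairs and the do-see test for adjacent pairs. It therefore agrees with the latents of Addanki et al. under their assumptions. At order $0$, it means that $\varepsilon_i$ and $\varepsilon_j$ are dependent, since $(\varepsilon_i,\varepsilon_j)\mapsto(X_i,X_j)$ is a bijection once the other variables are fixed. The *entire graph* is $G$ together with its latents.

A *design* is a collection $\mathcal S$ of subsets of $V$. Two models *agree on* $\mathcal S$ if they have the same $P_S$ for all $S\in\mathcal S$. A design *recovers* a feature at order $r$ if any two models of order $r$ that agree on it share that feature.

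**Definition 2.3 (Cover-Free Design).** A design is *$t$-cover-free* if, for every $j$ and every $T\subseteq V\setminus\{j\}$ with $1\le |T|\le t$, some $S\in\mathcal S$ contains $T$ but not $j$.

The strongly separating designs are exactly the $1$-cover-free ones.

**Intervention Cost Models.** The *linear cost* of a design is $\sum_{S\in\mathcal S}\sum_{v\in S}c(v)$, for given weights $c(v)>0$. It is minimized subject to a budget $|\mathcal S|\le m$. The *identity cost* is $|\mathcal S|$.

## 3 Characterizing the Intervention Sets

**Theorem 3.1.** *Let $\mathcal S$ be a design.*

1. *For $r\ge0$, it recovers the observable graph at order $r$ if and only if it is $(2r+1)$-cover-free. It then also recovers every $\kappa_j$.*
2. *It recovers the entire graph at order $0$ if and only if it is strongly separating and every pair $\{i,j\}$ is disjoint from some $S\in\mathcal S$.*
3. *For $r\ge1$, it recovers the entire graph at order $r$ if and only if it is $(2r+1)$-cover-free and contains $V\setminus\{i,j\}$ for all $i\ne j$.*

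**Outline.** Suppose two models agree on $\mathcal S$. Their residuals for $X_j$ are related by an increasing map, which could depend on all earlier variables. We eliminate these dependencies from last to first. Eliminating $x_i$ takes one experiment that randomizes $i$ together with the interacting parents of $j$ in both models, which accounts for $2r+1$. Omitted proofs are in Appendix A.

### 3.1 Recovering the Observable Graph

**Lemma 3.2 (Rigidity).** *Let $A$ be a random vector and $Z,W$ real random variables, with $(A,Z,W)$ of full support. Let $h(a,z,w)$ be continuous and increasing in $w$. If $Z$ is independent of $(A,W)$, and also of $(A,h(A,Z,W))$, then $h$ does not depend on $z$.*

**Lemma 3.3 (Peeling).** *Let $f,\tilde f$ be links on $\mathbb R^k\times\mathbb R$ with residual maps $g,\tilde g$, and let $K\subseteq[k]$. Suppose that for each $i\in[k]\setminus K$ there is a full-support law of $(Z,Y)$ under which*
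$$Z_i\perp\!\!\!\perp\big(Z_{[i-1]\cup K},\,g(Z,Y)\big)\quad\text{and}\quad Z_i\perp\!\!\!\perp\big(Z_{[i-1]\cup K},\,\tilde g(Z,Y)\big).\tag{1}$$

*(a) There is a link $h$ with $\tilde g(z,y)=h(z_K,g(z,y))$.*

*(b) Suppose also that, under some full-support law, $g(Z,Y)$ and $\tilde g(Z,Y)$ have weakly continuous conditional laws $\lambda(z_K)$ and $\tilde\lambda(z_K)$ given $Z_K$. Then $f(z,\cdot)_*\lambda(z_K)=\tilde f(z,\cdot)_*\tilde\lambda(z_K)$ for all $z$.*

*Proof.* Put $h(z,w)=\tilde g(z,f(z,w))$. We show by downward induction on $i$ that $h$ depends only on $z_{[i]\cup K}$ and $w$. This is trivial for $i=k$. The step from $i$ to $i-1$ is trivial if $i\in K$.

Otherwise take the law in (1), and put $A=Z_{[i-1]\cup K}$ and $W=g(Z,Y)$. The triple $(A,Z_i,W)$ has full support, because $(z,y)\mapsto(z,g(z,y))$ is a homeomorphism. By the induction hypothesis, $\tilde g(Z,Y)=h(A,Z_i,W)$. Lemma 3.2 removes the dependence on $z_i$. This proves (a).

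For (b), part (a) gives $\tilde\lambda(z_K)=h(z_K,\cdot)_*\lambda(z_K)$ almost everywhere. Both sides are weakly continuous, so equality holds everywhere. Now use $\tilde f(z,h(z_K,w))=f(z,w)$. ∎

Each step concludes an identity between functions that holds everywhere. This is why the next step can use a different experiment.

To apply the lemma we need a causal order. The following test supplies one without faithfulness. Hyttinen et al. [2011] make a related observation for noisy-OR models.

**Lemma 3.4 (Sinks).** *Fix a model. Suppose that for every $c$ and every non-descendant $i$ of $c$, some $S\in\mathcal S$ contains $M_c\cup\{i\}$ but not $c$. Let $V'\subseteq V$ be closed under taking parents, and let $v\in V'$. If $X_v\perp\!\!\!\perp X_{V'\setminus\{v\}}$ under every $P_S$ with $v\in S\in\mathcal S$, then $v$ has no child in $V'$.*

**Proposition 3.5.** *Let $\mathcal M$ and $\tilde{\mathcal M}$ agree on $\mathcal S$. Suppose that for all $i\ne j$, some $S\in\mathcal S$ contains $M_j\cup\tilde M_j\cup\{i\}$ but not $j$. Then $\kappa_j=\tilde\kappa_j$ for all $j$, and $G=\tilde G$.*

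*Proof.* We first find a common topological order. Start with $V'=V$, and take a sink $v$ of $\tilde G[V']$. Whenever $v$ is randomized, $X_v$ is independent of the rest of $V'$. Lemma 3.4, applied to $\mathcal M$, shows that $v$ is also a sink of $G[V']$. Delete $v$ and repeat. Label the vertices $1,\dots,n$ in reverse order of deletion.

Fix $j$, and put $Z=X_{[j-1]}$, $Y=X_j$ and $K=M_j\cup\tilde M_j$. For $i\in[j-1]\setminus K$, choose $S\in\mathcal S$ containing $K\cup\{i\}$ but not $j$. In this experiment $X_i$ is a fresh draw. The variables $X_{[i-1]\cup K}$ and $g_j(X)=\varepsilon_j(X_{M_j},U)$ are functions of $U$ and the other draws. This gives the first half of (1). The second half follows in the same way from $\tilde{\mathcal M}$, which has the same $P_S$.

Finally, take any $S\in\mathcal S$ containing $K$ but not $j$. There $X_K$ is independent of $U$, so the two residuals have conditional laws $\lambda_j$ and $\tilde\lambda_j$ given $X_K$. Lemma 3.3(b) gives $\kappa_j=\tilde\kappa_j$. By Assumption 2.2(iii), these laws determine the parents. ∎

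**Lower Bound.** The number $2r+1$ cannot be reduced.

**Proposition 3.6.** *Let $j\notin T$ and $1\le|T|\le2r+1$. There are two models of order $r$ with different observable graphs that have the same $P_S$ unless $T\subseteq S$ and $j\notin S$.*

### 3.2 Recovering the Mechanisms

At order $0$, we can characterize the designs that work for each individual model. Say that $\mathcal S$ *determines the mechanisms of* $\mathcal M$ if every order-$0$ model agreeing with $\mathcal M$ on $\mathcal S$ satisfies $\tilde g_j=h_j\circ g_j$ for all $j$, where the $h_j$ are increasing bijections. These maps only relabel the noise values.

**Theorem 3.7.** *Let $\mathcal M$ have order $0$. A design determines the mechanisms of $\mathcal M$ if and only if, for every $j$ and every non-descendant $i$ of $j$, it has a set containing $i$ but not $j$. If such a design also contains $\emptyset$, it determines every interventional and counterfactual distribution of $\mathcal M$.*

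Peeling also gives an explicit procedure. Let $T\supseteq\mathrm{Pa}(j)$ consist of predecessors of $j$, relabeled $1,\dots,k$ in causal order.

> **Algorithm Peel$(j,T)$**
>
> 1. Set $w_k(x,y)=y$.
> 2. For $l=k,\dots,1$, choose $S\in\mathcal S$ containing $l$ but not $j$. Let $F_l(\cdot\mid x_1,\dots,x_l)$ be the conditional distribution function of $w_l(X_T,X_j)$ under $P_S$. Set
> $$w_{l-1}(x,y)=F_l^{-1}\Big(F_l\big(w_l(x,y)\mid x_1,\dots,x_l\big)\,\Big|\,x_1,\dots,x_{l-1},0\Big).$$
> 3. Return $w_0$.

Suppose the $F_l$ are continuous in all arguments and strictly increasing in the first. In step $l$, the conditional law of $\varepsilon_j$ does not depend on $x_l$. Induction therefore gives
$$w_l(x,y)=f_j\big(x_1,\dots,x_l,0,\dots,0,\;g_j(x,y)\big).\tag{2}$$
Hence $w_0$ is $g_j$ up to relabeling. Theorem 3.7 does not need this extra regularity.

### 3.3 Detecting the Latents

**Proposition 3.8.** *At order $0$, a strongly separating design recovers the latents if and only if each pair is free together in some experiment.*

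*Proof.* Let two models agree on the design. By Theorem 3.7, $\tilde g_j=h_j\circ g_j$ for all $j$. If $i$ and $j$ are both free, then $(g_i(X),g_j(X))=(\varepsilon_i,\varepsilon_j)$. Hence $(\tilde\varepsilon_i,\tilde\varepsilon_j)$ has the law of $(h_i(\varepsilon_i),h_j(\varepsilon_j))$, and one pair is independent exactly when the other is.

Conversely, suppose $i$ and $j$ are never free together. Take an empty graph with independent standard Gaussian noises. Changing the correlation of $\varepsilon_i$ and $\varepsilon_j$ to $1/2$ changes no observed law. ∎

A single interacting parent can hide a latent from all experiments but one.

**Proposition 3.9.** *For any $i\ne j$, there are two models of order $1$ that have the same $P_S$ for all $S\neq V\setminus\{i,j\}$, exactly one of which has a latent between $i$ and $j$.*

**Putting it all Together.** Propositions 3.5 and 3.6 prove part 1 of Theorem 3.1. Part 2 follows from part 1 and Proposition 3.8. In part 3, necessity follows from part 1 and Proposition 3.9. For sufficiency, part 1 determines $G$ and all $\kappa_j$, and the laws $P_{V\setminus\{i,j\}}$ then determine the latents by definition. ∎

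### 3.4 Discrete Variables and Finite Samples

Suppose now that each $X_j$ has finitely many values, and that interventions draw uniformly. Fix a group $\Gamma_j$ of invertible matrices in which only the identity fixes a strictly positive probability vector. A *discrete model of order $r$* generates the variables in causal order, with
$$\Pr[X_j=\cdot\mid \text{earlier variables},U]=L_j(X_{\mathrm{Pa}(j)})\,\nu_j(X_{M_j},U),\qquad L_j(x)\in\Gamma_j,\quad |M_j|\le r.$$
Both $\nu_j$ and $L_j\nu_j$ are strictly positive probability vectors, and Assumption 2.2(iii) is retained.

One example is the group of shifts $I+a\mathbf 1^{\top}$ with $\mathbf 1^\top a=0$, which gives probabilities of the form $a(y,x)+b(y,x_{M_j},U)$. For binary variables, another is the group that rescales the probability of $0$. It gives noisy-OR mechanisms and their extensions to arbitrary interactions among parents.

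**Theorem 3.10.** *For discrete models with fixed groups $\Gamma_j$, all three conditions in Theorem 3.1 remain sufficient. At order $0$, a strongly separating design containing $\emptyset$ determines every $P_S$.*

For finite samples, consider order-$0$ models whose variables and noises lie in $[0,1]$, with uniform interventions. Each $f_j(x,\cdot)$ is an increasing bijection of $[0,1]$, normalized by $f_j(0,e)=e$. For $d\ge1$, $\Lambda\ge2$ and $0<\gamma\le1$, call such a model *$(d,\Lambda,\gamma)$-regular* if the following hold.

- In-degrees are at most $d$, and $f_j,g_j$ are $\Lambda$-Lipschitz in the maximum norm.
- Given the other noises, each $\varepsilon_j$ has a density between $1/\Lambda$ and $\Lambda$.
- For each edge $i\to j$, changing $x_i$ alone can change $g_j$ by at least $\gamma$.
- For each latent, the joint distribution function of its two noises differs from the product of their marginals by at least $\gamma$ somewhere.

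Out-degrees and the number of latents are unrestricted.

**Theorem 3.11.** *Fix a design of size $O(\log n)$ satisfying part 2 of Theorem 3.1. With $N=(\Lambda^d/\gamma)^{O(d)}\log(n/\delta)$ samples per experiment, the entire graph of a $(d,\Lambda,\gamma)$-regular model can be recovered with probability at least $1-\delta$, in time $n^{O(d)}\mathrm{poly}(N)$.*

## 4 Linear Cost Model

At order $0$, any strongly separating design recovers the entire graph once $\emptyset$ is added, and $\emptyset$ has zero linear cost. Conversely, every design that recovers the entire graph is strongly separating. Thus every approximation guarantee for strongly separating systems transfers to the entire graph, given one additional observational data set.

The additional data set can be avoided. For $m\ge66\log n$, Algorithm SSMatrix of Addanki et al. [2020, Theorem 3.3] returns a strongly separating system of $m$ sets whose cost is at most twice the minimum. Its construction puts each variable in at most $\log n+1$ sets.

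**Theorem 4.1.** *Let $m\ge66\log n$. At order $0$, the output of SSMatrix recovers the entire graph and determines the mechanisms. Its cost is at most twice that of any design of at most $m$ sets that recovers the entire graph.*

*Proof.* Two variables together occur in at most $2\log n+2<m$ sets, so some experiment leaves both free. Theorems 3.1 and 3.7 apply. By Theorem 3.1, every competing design is strongly separating. ∎

Without a budget, and for $n\ge3$, the $n$ single-variable interventions recover the entire graph at order $0$. Their cost $\sum_v c(v)$ is optimal, since a strongly separating design uses every variable.

For $3\le 2r+1\le n-2$, the sets $V\setminus\{i,j\}$ are all necessary, and they already form a $(2r+1)$-cover-free design. The optimal cost without a budget is then $\binom{n-1}2\sum_vc(v)$.

## 5 Identity Cost Model

**Theorem 5.1.** *The minimum size of a design is as follows.*

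1. *At order $0$, it is the least $m$ with $\binom m{\lfloor m/2\rfloor}\ge n$ for the observable graph. For the entire graph, it is the least $m$ with $\binom m{\lfloor m/2\rfloor+1}\ge n$. Both equal $\log n+\frac12\log\log n+O(1)$.*
2. *At order $r\ge1$, for the observable graph, it is $O(\min\{n,r^2\log n\})$ and $\Omega(\min\{n,r^2\log n/\log(r+1)\})$.*
3. *At order $r\ge1$, for the entire graph, it is $\binom n2$ if $2r+1\le n-2$, and $\binom n2+n$ otherwise.*

*Proof.* For a design $S_1,\dots,S_m$, let $C_v=\{t:v\notin S_t\}$. Strong separation means that the $C_v$ are distinct and form an antichain. The additional condition for the entire graph means that they pairwise intersect.

An antichain on $[m]$ has at most $\binom m{\lfloor m/2\rfloor}$ members [Sperner, 1928]. An intersecting antichain has at most $\binom m{\lfloor m/2\rfloor+1}$ members [Milner, 1968]. Each bound is attained by taking all sets of the indicated size. Stirling's formula completes part 1.

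A design is $t$-cover-free exactly when no $C_v$ lies in the union of at most $t$ others. For $t\ge2$, the least ground set admitting $n$ such sets has size $O(\min\{n,t^2\log n\})$ and $\Omega(\min\{n,t^2\log n/\log t\})$ [D'yachkov and Rykov, 1982; Füredi, 1996]. This gives part 2.

For part 3, the sets $V\setminus\{i,j\}$ form an $(n-2)$-cover-free design. An $(n-1)$-cover-free design is one that contains every $V\setminus\{j\}$. ∎

**Adaptivity.** Of any two vertices, one is a non-descendant of the other. By Theorem 3.7, a design that determines the mechanisms of even one order-$0$ model must therefore have distinct sets $C_v$. Its size is at least $\log n$. An adaptive algorithm behaves identically on two models that agree on its queries. So an algorithm that always returns the correct mechanisms needs $\log n$ interventions on *every* model, and the design in part 1 is within $\frac12\log\log n+O(1)$ of this.

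**Random Designs.** If the design need only succeed with high probability for each fixed model, a factor of $r$ can be saved. The proof is in Appendix B.

**Theorem 5.2.** *There is a random non-adaptive design of size $O((r+1)\log n)$, and a decoding rule, that recovers the observable graph and all direct-effect laws of any fixed order-$r$ model with probability at least $1-1/n^2$.*

## 6 Concluding Remarks

We have characterized, at every order, the designs that recover the observable graph and the entire graph. At order $0$, the whole causal model can be learned at essentially the cost of its ancestral relations.

Two limitations suggest further work. Our lower bounds for $r\ge1$ use specially constructed mechanisms, and generic mechanisms may need fewer interventions. Our positive results for $r\ge1$, and for unbounded in-degree, concern exact distributions. We do not give efficient estimators in those cases.

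# Appendix

## A Missing Details from Section 3

### A.1 Missing Details from Section 3.1

**Proof of Lemma 3.2.** Let $\mu_a$ and $\nu_a$ be the conditional laws of $W$ and of $h(A,Z,W)$ given $A=a$. The two independence assumptions give $h(a,z,\cdot)_*\mu_a=\nu_a$ for almost every $(a,z)$.

Let $Z'$ be an independent copy of $Z$. For almost every $(a,z,z')$ and every rational $t$, the sets
$$\{w:h(a,z,w)\le t\}\quad\text{and}\quad\{w:h(a,z',w)\le t\}$$
have equal $\mu_a$-measure. They are nested, since both functions are increasing, so they differ by a null set. Hence $h(A,Z,W)=h(A,Z',W)$ almost surely. The vector $(A,Z,Z',W)$ has full support and $h$ is continuous, so equality holds everywhere. ∎

**Proof of Lemma 3.4.** Suppose $v$ has a child in $V'$. Let $c$ be its first proper descendant in $V'$ in a topological order, and let $D$ be the set of its non-descendants in $V'$. Then $v\in\mathrm{Pa}(c)\subseteq D\cup\{v\}$, and all members of $D\cup\{v\}$ are non-descendants of $c$. We show that $\kappa_c$ does not depend on $x_v$, contradicting Assumption 2.2(iii).

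*Case 1: $v\notin M_c$.* Choose $S\in\mathcal S$ containing $M_c\cup\{v\}$ but not $c$, and put $W=\varepsilon_c(X_{M_c},U)$. By randomization, $X_v$ is independent of $(X_D,W)$. By hypothesis, it is independent of $(X_D,X_c)$, where $X_c=f_c(X_D,X_v,W)$. Lemma 3.2 shows that $f_c$, and hence $\kappa_c$, does not depend on $x_v$.

*Case 2: $v\in M_c$.* We use only experiments that contain $M_c$ but not $c$. In each, adjoin an independent standard Gaussian $X_{v'}$. By hypothesis, exchanging $X_v$ and $X_{v'}$ preserves the law of $(X_D,X_v,X_{v'},X_c)$.

Apply Lemma 3.3 with $Z=(X_D,X_v,X_{v'})$, listing $D$ in topological order. Take $Y=X_c$, $K=M_c\cup\{v'\}$, and
$$f(z,e)=f_c(x_D,x_v,e),\qquad \tilde f(z,e)=f_c(x_D,x_{v'},e).$$
For $i\in D\setminus M_c$, use an experiment that also contains $i$. The first half of (1) holds because $X_i$ is a fresh draw. The second follows by exchanging $v$ and $v'$, which preserves $K$.

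Given $Z_K$, the first residual has law $\lambda_c(x_{M_c})$. By symmetry, the second has the same law with $x_{v'}$ in place of $x_v$. Lemma 3.3(b) now gives $\kappa_c(x_D,x_v)=\kappa_c(x_D,x_{v'})$ everywhere. ∎

**Proof of Proposition 3.6.** Partition $T$ as $\{i\}\cup B\cup A$ with $|A|,|B|\le r$. Let $(U_v)_{v\in V}$ be independent standard Gaussians, and set $X_v=U_v$ for $v\notin T\cup\{j\}$.

Let $s$ be the Cantor function, extended by constants outside $[0,1]$. It is continuous and nonconstant, and its value is rational at almost every point. For rationals $p,q$, put $\rho(p+q\sqrt2)=p$. For $C\subseteq V$, define
$$D_C=\rho(X_c-U_c)\quad\text{for the first }c\in C\text{ with }X_c-U_c\in\mathbb Q(\sqrt2),$$
and $D_C=0$ if there is no such $c$. Thus $D_C$ is a measurable function of $(X_C,U)$.

Write $\sigma=s(X_i)-s(U_i)$. Both models have the equations
$$X_i=U_i,\qquad X_b=\sigma+U_b\quad(b\in B),\qquad X_a=\sigma-D_B+\sqrt2\sum_{b\in B}s(X_b)+U_a\quad(a\in A).$$
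They differ only at $j$:
$$\text{(I)}\quad X_j=\sigma-D_B+\sum_{v\in A\cup B}X_v+U_j,\qquad\qquad \text{(II)}\quad X_j=D_A+\sum_{v\in A\cup B}X_v+U_j.$$

*Both models have order $r$.* The links are additive. We have $M_b=\emptyset$ and $M_a=B$, while $M_j=B$ in (I) and $M_j=A$ in (II). In the order $i,B,A,j$, each variable includes a fresh Gaussian term. So every $P_S$ has a positive density.

When $X_C$ is held fixed, $D_C=0$ almost surely. Hence each $\lambda_v$ is constant, and each parent shifts $\kappa_v$ by a nonconstant function. Assumption 2.2 holds. The edge $i\to j$ is present in (I) and absent in (II).

*The laws agree.* There is nothing to prove if $j\in S$, so let $j\notin S$. Almost surely, $\sigma$ and all $s(X_b)$ are rational, and $X_c-U_c\notin\mathbb Q(\sqrt2)$ for every $c\in S$. A free $b\in B$ has $X_b-U_b=\sigma$. Therefore
$$\sigma-D_B=\sigma\,\mathbf 1[B\subseteq S].$$
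A free $a\in A$ has $\rho(X_a-U_a)=\sigma\mathbf 1[B\subseteq S]$. Therefore
$$D_A=\sigma\,\mathbf 1[B\subseteq S]\,\mathbf 1[A\not\subseteq S].$$
The two values of $X_j$ thus differ by $\sigma\mathbf 1[A\cup B\subseteq S]$. Since $\sigma=0$ when $i$ is free, this vanishes unless $T\subseteq S$. ∎

### A.2 Missing Details from Section 3.2

**Proof of Theorem 3.7.** Suppose the condition holds, and let an order-$0$ model $\tilde{\mathcal M}$ agree with $\mathcal M$ on the design. The first paragraph of the proof of Proposition 3.5 needs only the hypothesis of Lemma 3.4 for $\mathcal M$, which is our condition. It gives a common topological order. If $i$ precedes $j$, then $i$ is a non-descendant of $j$, so some experiment contains $i$ but not $j$. Lemma 3.3(a), with $K=\emptyset$, gives $\tilde g_j=h_j\circ g_j$.

If $\emptyset$ is in the design, then $(\tilde\varepsilon_j)_j$ has the law of $(h_j(\varepsilon_j))_j$. Couple the noises in this way. Since $\tilde f_j(x,h_j(e))=f_j(x,e)$, the two models then have identical solutions under all interventions simultaneously.

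Conversely, let $i$ be a non-descendant of $j$, and suppose every experiment containing $i$ contains $j$. Replace the mechanism and noise of $j$ by
$$\tilde f_j(x,e)=f_j\big(x,\,e-g_i(x)\big),\qquad\tilde\varepsilon_j=\varepsilon_j+\varepsilon_i.$$
The variables on which $\tilde f_j$ depends lie in $\mathrm{Pa}(j)\cup\mathrm{Pa}(i)\cup\{i\}$, so the new graph is acyclic. The noise vector still has full support. We have therefore defined an order-$0$ model.

Whenever $j$ is free, so is $i$. Then $g_i(X)=\varepsilon_i$, and $X_j$ is unchanged. So the models agree on the design. However, $\tilde g_j=g_j+g_i$ is not a function of $g_j$, because $(g_1,\dots,g_n)$ maps $\mathbb R^n$ onto $\mathbb R^n$. ∎

### A.3 Missing Details from Section 3.3

**Proof of Proposition 3.9.** For $n=2$, use the Gaussian example in Proposition 3.8. Otherwise let $A=V\setminus\{i,j\}$, and let $(U_v)_{v\in V}$ be independent standard Gaussians, with density $\varphi$ and distribution function $\Phi$. Put
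$$b(x_A)=\prod_{a\in A}\max\{x_a(1-x_a),0\},\qquad\psi(x,u)=\sin\big(2\pi(\Phi(x)-\Phi(u))\big).$$
Then $\psi(u,u)=0$, and $\mathbb E\,\psi(x,U_i)=0$ for every $x$. For $\theta\in\{0,1\}$, define
$$X_a=U_a\quad(a\in A),\qquad X_i=b(X_A)+U_i,\qquad X_j=X_i+\sum_{a\in A}U_a+\xi.$$
Here $\xi$ is obtained from $U_j$ by the quantile transform for the density
$$\varphi(e)\Big(1+\theta\,\mathbf 1[U_a<0\text{ for all }a\in A]\;\psi(X_i,U_i)\tanh e\Big).\tag{3}$$
This density is positive. Taking $M_j=\{i\}$, both models have order $1$, and $\lambda_j(x_i)=N(0,|A|+1)$. Assumption 2.2 holds.

Consider an experiment $S\ne A$.

- If $j\in S$, then $\theta$ plays no role.
- If $j\notin S$ and $i\in S$, then $U_i$ is independent of $(X_A,X_i,U_A)$. Averaging (3) over $U_i$ gives $\varphi$.
- If $i,j\notin S$, then some $a\in A$ is free. On the event in (3), we have $X_a<0$, so $b(X_A)=0$ and $X_i=U_i$. Again (3) equals $\varphi$.

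So $P_S$ does not depend on $\theta$.

Now take $S=A$. For $\theta=0$, the conditional law of $X_j$ given the other variables is $\kappa_j$, so there is no latent between $i$ and $j$. For $\theta=1$,
$$\mathbb E[X_j-X_i\mid X_A,X_i]=2^{-|A|}\,\psi\big(X_i,X_i-b(X_A)\big)\int e\tanh(e)\,\varphi(e)\,de.$$
This is positive when $X_A\in(0,1)^A$, since the increment of $\Phi$ then lies in $(0,1/2)$. Under $\kappa_j$ the mean is zero. Hence there is a latent. ∎

### A.4 Missing Details from Section 3.4

**Proof of Theorem 3.10.** Let $\mathbf e_y$ be the unit vector of a value $y$. Define the vector residual $R_j=L_j(X)^{-1}\mathbf e_{X_j}$. Whenever $j$ is free,
$$\mathbb E[R_j\mid U,\text{ non-descendants of }j]=\nu_j(X_{M_j},U).\tag{4}$$

We first prove the counterpart of Lemma 3.3. Let $L,\tilde L$ take values in the same group, and put $R=L(Z)^{-1}\mathbf e_Y$ and $\tilde R=\tilde L(Z)^{-1}\mathbf e_Y$. Replace (1) by the requirement that
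$$\mu=\mathbb E[R\mid Z_{[i]\cup K}]\quad\text{and}\quad\tilde\mu=\mathbb E[\tilde R\mid Z_{[i]\cup K}]$$
be strictly positive probability vectors that do not depend on $Z_i$.

Put $H=\tilde L^{-1}L$, so that $\tilde R=H(Z)R$. If $H$ depends only on $z_{[i]\cup K}$, then $\tilde\mu=H(z)\mu$. For $z,z'$ differing only in coordinate $i$, the matrix $H(z')^{-1}H(z)$ fixes $\mu$ and is therefore the identity. By induction, $H$ depends only on $z_K$. Consequently
$$L(z)\,\mathbb E[R\mid z_K]=\tilde L(z)\,\mathbb E[\tilde R\mid z_K].$$
These are the counterparts of (a) and (b).

By (4), a model's residual satisfies the new requirement whenever $K\supseteq M_j$, the set $K\cup\{i\}$ is randomized, and $j$ is free. In that case $L_j(x)\mathbb E[R_j\mid x_K]=\kappa_j(x)$. So the proofs of Proposition 3.5 and of Case 2 of Lemma 3.4 apply as written. In Case 1, the conditional law of $X_c$ is $L_c(x_D,x_v)\mu(x_D)$, with $\mu(x_D)$ a strictly positive probability vector. If this law does not depend on $x_v$, neither does $L_c$. This proves sufficiency in parts 1 and 3.

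At order $0$, each $H_j=\tilde L_j^{-1}L_j$ is constant. Suppose all of $J\subseteq V$ is free in some experiment. Applying (4) to the members of $J$ from last to first gives
$$\Theta_J:=\mathbb E\bigotimes_{j\in J}\nu_j(U)=\mathbb E\bigotimes_{j\in J}R_j.$$
Hence $\tilde\Theta_J=(\bigotimes_{j\in J} H_j)\Theta_J$. When $V\setminus J$ is set to $x_{V\setminus J}$, the probability of $x_J$ is $\big(\bigotimes_{j\in J}\mathbf e_{x_j}^{\top}L_j(x)\big)\Theta_J$. This is the same in both models. Taking $|J|=2$ proves sufficiency in part 2. If $\emptyset$ is in the design, the argument applies to every $J$. ∎

**Proof of Theorem 3.11.** Put $\alpha=\gamma/(100\Lambda)$ and $\beta=1/\lceil\Lambda(6\Lambda^2)^{2d}/\alpha\rceil$. Divide $[0,1]$ into intervals of length $\beta$. A *cell* specifies one interval for each of at most $2d$ variables. Given its predecessors, each variable has density at least $\Lambda^{-2}$. So every cell has probability at least $(\beta/\Lambda^2)^{2d}$.

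By Chernoff bounds, the Dvoretzky–Kiefer–Wolfowitz inequality, its bivariate analogue and a union bound, the following hold in all experiments with probability at least $1-\delta$:

- Every cell contains a sample. Within it, the empirical distribution functions of each $X_j$ and $\varepsilon_j$ are uniformly within $\beta$ of the true conditional ones.
- The empirical joint distribution function of each pair of noises is uniformly within $\beta$ of the true one.

The remaining argument is deterministic, so samples may be reused.

*Step 1: the order.* We repeatedly delete a sink from the remaining set $V'$. To test $v$, use the experiments containing $v$. For each other $c\in V'$, compare the empirical distribution functions of $X_c$ on pairs of cells. The cells range over at most $d$ variables of $V'\setminus\{c\}$ and differ only at $v$.

If $v$ is a sink, all these distances are at most $2\beta$. Otherwise take its first proper descendant $c$ in $V'$, and an experiment containing $v$ but not $c$. Take the cells over $\mathrm{Pa}(c)$ that contain two points witnessing the edge $v\to c$. The conditional law of $\varepsilon_c$ is the same in both cells and has density at least $1/\Lambda$. The true distance is therefore at least $(\gamma-2\Lambda\beta)/\Lambda>4\beta$, so the empirical one exceeds $2\beta$. Thus the test finds exactly the sinks.

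*Step 2: peeling.* For each set $T$ of at most $2d$ predecessors of $j$, run Peel with empirical distribution functions and quantiles within cells. Define the $0$-quantile to be the minimum. Call the iterates $\hat w_l$ and the output $\hat g_T$. We claim that $\|\hat g_T-g_j\|_\infty\le\alpha$ whenever $T\supseteq\mathrm{Pa}(j)$.

With $w_l$ defined by (2), put $\eta_l=\|\hat w_l-w_l\|_\infty+\Lambda\beta$. Then $\eta_{|T|}=\Lambda\beta$. Fix $(x,y)$, and let $u=g_j(x,y)$. Let $C$ and $C^0$ be the cells of $(x_1,\dots,x_l)$ and $(x_1,\dots,x_{l-1},0)$. Since $l$ is randomized, $\varepsilon_j$ has the same conditional distribution function $F$ in both cells, with density at least $1/\Lambda$.

For every sample in $C$, the value of $\hat w_l$ is within $\eta_l$ of $f_j(x_1,\dots,x_l,0,\dots,0,\varepsilon_j)$. The inverse of this function of $\varepsilon_j$ is $\Lambda$-Lipschitz. So the empirical rank $p$ of $\hat w_l(x,y)$ in $C$ satisfies
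$$F(u-2\Lambda\eta_l)-\beta\le p\le F(u+2\Lambda\eta_l)+\beta.$$
The empirical $p$-quantile $q$ of $\varepsilon_j$ in $C^0$ satisfies $|F(q)-p|\le\beta$. Hence $|q-u|\le2\Lambda(\eta_l+\beta)$.

Moving every sample by at most $\eta_l$ moves each order statistic by at most $\eta_l$. So $\hat w_{l-1}(x,y)$ is within $\eta_l$ of $f_j(x_1,\dots,x_{l-1},0,\dots,0,q)$. It follows that
$$\eta_{l-1}\le\eta_l+2\Lambda^2(\eta_l+\beta)+\Lambda\beta\le6\Lambda^2\eta_l.$$
Thus $\eta_0\le(6\Lambda^2)^{2d}\Lambda\beta\le\alpha$, as claimed.

*Step 3: the edges.* Choose a set $T$ of at most $d$ predecessors such that $\|\hat g_{T\cup T'}-\hat g_T\|_\infty\le2\alpha$ for every set $T'$ of at most $d$ predecessors. By Step 2, $\mathrm{Pa}(j)$ qualifies. For any qualifying $T$, taking $T'=\mathrm{Pa}(j)$ shows that $\hat g_j:=\hat g_T$ is within $3\alpha$ of $g_j$. Therefore $i$ is a parent exactly when changing $x_i$ alone can change $\hat g_j$ by more than $\gamma/2$.

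*Step 4: the latents.* Take an experiment with $i$ and $j$ free. The empirical joint distribution function of $(\hat g_i(X),\hat g_j(X))$ is within $\beta+6\alpha\Lambda\le0.07\gamma$ of the true one for $(\varepsilon_i,\varepsilon_j)$. Its distance from the product of its marginals is therefore estimated within $0.21\gamma$. Threshold this distance at $\gamma/2$.

Each step enumerates $n^{O(d)}$ sets and performs $\mathrm{poly}(N)$ work on their cells and sample values. ∎

## B Missing Details from Section 5

**Proof of Theorem 5.2.** Draw $m$ sets independently, leaving each variable free independently with probability $p=1/(4r+4)$. Call a model *typical* if, for all $i\ne j$, strictly more than half of the drawn sets that contain $i$ but not $j$ also contain $M_j$.

Fix a model and a pair $i\ne j$. A drawn set contains $i$ but not $j$ with probability between $3p/4$ and $p$. Given this event, it contains $M_j$ with probability at least $1-rp\ge3/4$. Score such a set $+1$ if it contains $M_j$ and $-1$ if it does not, and score all other sets $0$.

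The scores are independent, with mean at least $3p/8$ and variance at most $p$. By Bernstein's inequality, their sum is nonpositive with probability $e^{-\Omega(mp)}$. Take $m=C(r+1)\log n$ for a sufficiently large constant $C$. A union bound over pairs shows that the model is typical with probability at least $1-1/n^2$.

The decoder returns the observable graph and direct-effect laws of any typical order-$r$ model that agrees with the data. Two strict majorities intersect. Hence, for any two typical models and all $i\ne j$, some experiment contains $M_j\cup\tilde M_j\cup\{i\}$ but not $j$. By Proposition 3.5, the output is correct whenever the true model is typical. ∎
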